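\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\jh}{\hat{\jmath}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Eigenvalue variance bounds for invariant\\ log-concave covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract.} {\it We show that the variance bounds known for the eigenvalues of Wishart matrices require only symmetry and convexity. They hold for every eigenvalue, with a universal constant, whenever the data matrix has a log-concave law invariant under left and right rotations, for instance when it is uniform in the ball of a unitarily invariant norm. If the potential is $\kappa$-convex, the variances of the $n$ singular values add up to at most $\frac{1}{2\kappa}(1+\frac12+\dots+\frac1n)$, and this constant is optimal. For Gaussian matrices we also find the limit law of the squared distance between the singular values and their means.}

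\bigskip\bigskip

The eigenvalues of a sample covariance matrix fluctuate much less than general concentration principles predict. Let $X$ be a real ($\beta=1$) or complex ($\beta=2$) random $m\times n$ matrix, with $m\ge n$. Denote by $s_1\le\dots\le s_n$ its singular values and by $\lambda_j=s_j^2/m$ the eigenvalues of $S_{m,n}=\frac1mX^*X$. For independent Gaussian entries of variance $1$, the Poincar\'e inequality gives $\Var(\lambda_j)\le C/m$. When $1<A_1\le m/n\le A_2$, Dallaporta \cite{Da} obtained the correct orders: $n^{-2}\log n$ in the bulk, $n^{-4/3}(n-j)^{-2/3}\log(n-j)$ for $n/2\le j\le n-K\log n$, and $n^{-4/3}$ for $j=n$. Her proof uses determinantal identities, the estimates of Su \cite{Su} and those of Ledoux and Rider \cite{LR}. It extends to independent entries with exponential decay which match four Gaussian moments.

Besides independence, the Gaussian law has two other features, rotation invariance and log-concavity. We say that $X$ is \emph{invariant log-concave} if it has a density $e^{-V}$, where $V$ is convex with values in $(-\infty,+\infty]$ and $V(OXO')=V(X)$ for all orthogonal (respectively unitary) matrices $O,O'$. We call it \emph{normalized} if $\E|X_{11}|^2=1$. Its entries are then centered and uncorrelated, but they are independent only in the Gaussian case. The uniform law on a ball of any unitarily invariant norm (Schatten, Ky Fan, operator norm) is an example.

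Little seems to be known about single eigenvalues in this class. Rigidity is available for log-gases whose potential is a sum $\sum_i v(\lambda_i)$, with a fixed smooth $v$ and a regular equilibrium measure \cite{BEY,BMP}, and the constants depend on $v$. For Schatten balls, the global spectrum and the variance of the Hilbert--Schmidt norm have been studied \cite{KPT,RV,DFGZ}. For general uniformly convex potentials one has Poincar\'e and concentration inequalities \cite{GZ,CL}, which give the order $1/m$ above.

We ask whether the Gaussian bounds survive in the whole invariant log-concave class, and whether one of them holds with an exact constant. Both answers are positive. Put $\jh=\min(j,n+1-j)$ and $H_n=1+\frac12+\dots+\frac1n$. A function $V$ on a Euclidean space is called $\kappa$-convex if $V-\frac\kappa2|\cdot|^2$ is convex. Spaces of matrices carry the Hilbert--Schmidt norm.

\begin{thm}[in the bulk and at the soft edges]\label{thm:soft}
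There is a universal constant $C$ such that, for every normalized invariant log-concave $X$, all $m\ge n$ and all $1\le j\le n$,
\[
\Var(\lambda_j)\le C\,\frac{\log(1+\jh)}{m\,n^{1/3}\,\jh^{\,2/3}}.
\]
\end{thm}

\begin{thm}[at the hard edge]\label{thm:hard}
If moreover $m=n$, then for all $1\le j\le n/2$,
\[
\Var(\lambda_j)\le C\,\frac{j^2\log(1+j)}{n^4}.
\]
\end{thm}

\begin{thm}[over the whole spectrum]\label{thm:total}
Let $X$ be invariant log-concave, with a $\kappa$-convex potential, $\kappa>0$. Then, for all $m\ge n$,
\[
\sum_{j=1}^n\Var(s_j)\le\frac{H_n}{2\kappa}.
\]
\end{thm}

Theorem \ref{thm:soft} contains the three orders found in \cite{Da}. In particular $\Var(\lambda_n)\le Cn^{-4/3}$ on the normalized ball of every unitarily invariant norm. In the Gaussian case, Theorems \ref{thm:soft} and \ref{thm:hard} include the left edge, soft or hard, which was left aside in \cite{Da}. When $m>n$ and $m/n\to1$, Theorem \ref{thm:soft} remains true, but we do not obtain the optimal order for the smallest eigenvalues.

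Theorem \ref{thm:total} appears to be new even for normalized Gaussian matrices, for which $\kappa=\beta$. The Poincar\'e inequality would give $n/\kappa$. For complex Gaussian matrices with $m/n\to\rho\in(1,\infty)$, the ratio of the two sides tends to $1$ (see Section \ref{sec:total}). The numbers $\frac12,\frac14,\dots,\frac1{2n}$ are known as the eigenvalues of the limiting covariance matrix of the Laguerre ensemble when $\beta\to\infty$ \cite{AV}. Their sum is thus an upper bound for the real and complex ensembles. The proof also determines the fluctuations of the corresponding sum of squares.

\begin{thm}[fluctuations]\label{thm:limit}
Let $X$ be normalized Gaussian, let $m=m(n)\ge n$ be arbitrary, and set $\Sigma_n=\beta\sum_j(s_j-\E s_j)^2$. As $n\to\infty$, $\Var(\Sigma_n)\to\pi^2/12$ and
\[
\Sigma_n-\E\Sigma_n\ \overset{(d)}{\longrightarrow}\ \sum_{k\ge1}\frac{Z_k^2-1}{2k},
\]
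where the $Z_k$ are independent standard normal variables.
\end{thm}

The limit depends neither on $\beta$ nor on the aspect ratio. The sum of two independent copies of it is a centered Gumbel variable. The closest earlier results are those of Bao and He \cite{BH} and Borda \cite{Bo}, who obtained series of this kind for the compact classical groups, where exact Fourier formulas are available.

Theorem \ref{thm:soft} has a consequence for the empirical spectral measure $L_{m,n}=\frac1n\sum_j\delta_{\lambda_j}$, in terms of the $2$-Wasserstein distance $W_2$.

\begin{cor}\label{cor:w2}
For every normalized invariant log-concave $X$,
\[
\E\big[W_2^2(L_{m,n},\E L_{m,n})\big]\le C\,\frac{\log(1+n)}{mn}.
\]
\end{cor}

For comparable $m$ and $n$, the distance is thus at most of order $\sqrt{\log n}/n$. Under a concentration hypothesis, Meckes and Meckes \cite{MM} obtained the rate $n^{-2/3}$ in $W_1$ for Hermitian matrices.

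Convexity has often been used for log-gases. Chafa\"i and Lehec \cite{CL} derive functional inequalities from Caffarelli's contraction theorem, and the log-concavity of eigenvalues and gaps is exploited in \cite{BKM,Jo}. Bounding a variance by an effective resistance through the Brascamp--Lieb inequality goes back to \cite{BLL}. Here we observe that the contraction shrinks every single gap, and that the singular values create their own uniform convexity. Sliding a block of indices then bounds the mean gap at each fixed index, an estimate which Tao \cite{Ta} proved in the bulk of the GUE by determinantal methods. Theorem \ref{thm:total} rests on a dimension count: at any point, the gradients of all invariant polynomials of degree at most $2d$ span a space of dimension at most $d$.

Section \ref{sec:gauss} gathers the Gaussian estimates. Section \ref{sec:lc} transfers them to the log-concave class and proves Theorems \ref{thm:soft}, \ref{thm:hard} and \ref{thm:total}. Theorem \ref{thm:limit} is proved in Section \ref{sec:limit}, and Corollary \ref{cor:w2} in Section \ref{sec:w2}. The letters $C,c$ stand for positive universal constants, not always the same, and $\|\cdot\|$ is the operator norm.

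\section{Estimates for Gaussian matrices}\label{sec:gauss}

We begin with some classical facts. Write $\Delta(y)=\prod_{i<l}(y_l-y_i)$ and $V(s)=V(\diag s)$. The singular values of an invariant log-concave matrix have a density on $\{0<s_1<\dots<s_n\}$ proportional to
\begin{equation}\label{eq:density}
e^{-V(s)}\,\Delta(s)^\beta\prod_{i<l}(s_i+s_l)^\beta\prod_is_i^{\theta},\qquad\theta=\beta(m-n+1)-1\ge m-n.
\end{equation}
This density is log-concave. Linear images of log-concave vectors are log-concave, by Pr\'ekopa's theorem. By Borell's lemma, a real log-concave variable $\xi$ satisfies
\begin{equation}\label{eq:borell}
(\E\xi^4)^{1/4}\le C\,\E|\xi|,\qquad\text{and}\qquad\E|\xi|\le Ca\quad\text{if }\ \P(|\xi|\le a)\ge\tfrac34
\end{equation}
(see \cite{BGVV} for both).

Let $G$ be the $m\times n$ matrix with density proportional to $e^{-|G|^2/2}$, and let $g=(g_1,\dots,g_n)$ be its ordered singular values. The normalized Gaussian matrix is $G/\sqrt\beta$. Let $x^{(N)}$ be the ordered spectrum of the $N\times N$ real symmetric (respectively Hermitian) matrix with density proportional to $e^{-|H|^2/2}$. Its density is proportional to $\Delta(x)^\beta e^{-|x|^2/2}$. We use the two models of Dumitriu and Edelman \cite{DE}, in each of which the listed entries are independent.
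\begin{itemize}
\item $x^{(N)}$ is distributed as the spectrum of the symmetric tridiagonal matrix with standard normal diagonal entries and off-diagonal entries $\chi_{\beta(N-i)}/\sqrt2$, $1\le i<N$.
\item $g$ is distributed as the singular values of the $n\times n$ bidiagonal matrix $B$ with $B_{ii}\sim\chi_{\beta(m-i+1)}$ and $B_{i+1,i}\sim\chi_{\beta(n-i)}$.
\end{itemize}

\subsection{Near a soft edge}

\begin{lem}\label{lem:soft}
For $1\le j<N$, $\ \E\big[x^{(N)}_{j+1}-x^{(N)}_1\big]\le Cj^{2/3}N^{-1/6}$.
\end{lem}

\begin{proof}
By symmetry we may bound $\E[x_N-x_{N-j}]$ instead. The deviation inequalities of \cite{LR} give $\E x_N\le\sqrt{2\beta N}+CN^{-1/6}$. This settles the case $j>N/2$, since $\E[x_N-x_1]=2\E x_N$.

Otherwise let $k=2j$ and $\ell=\lceil k^{2/3}N^{1/3}\rceil$, so that $k\le\ell\le N$. We have $\sqrt{r-1}\le\E\chi_r\le\sqrt r$. Hence the mean of the upper $\ell\times\ell$ corner of the tridiagonal model is within $C\ell/\sqrt N$, in norm, of $\sqrt{\beta N/2}$ times the adjacency matrix of a path. The latter product has eigenvalues $\sqrt{2\beta N}\cos\frac{\pi h}{\ell+1}$, $1\le h\le\ell$. Using its first $k$ eigenvectors in Ky Fan's maximum principle,
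\[
\frac1k\sum_{i=0}^{k-1}\E x_{N-i}\ge\sqrt{2\beta N}-C\frac{\sqrt N\,k^2}{\ell^2}-C\frac{\ell}{\sqrt N}\ge\sqrt{2\beta N}-Ck^{2/3}N^{-1/6}.
\]
Thus $\sum_{i<2j}\E[x_N-x_{N-i}]\le Cj^{5/3}N^{-1/6}$. All terms are nonnegative, and the last $j$ of them are at least $\E[x_N-x_{N-j}]$.
\end{proof}

\subsection{Near the hard edge}

The next estimate goes back to Szarek \cite{Sz}. We include a short proof valid for both fields.

\begin{lem}\label{lem:hard}
If $G$ is $N\times N$, then $\E g_k\le Ck/\sqrt N$ for $1\le k\le N$.
\end{lem}

\begin{proof}
Let $\ell=\lfloor N/2\rfloor$. As $\E\|B\|\le C\sqrt N$, we may assume $k<\ell$. Set $w_1=1$ and $w_{i+1}=-w_iB_{i+1,i}/B_{i+1,i+1}$. The two entries in this ratio have the same law. So for $i\le\ell$ the increments of $\log|w_i|$ are independent, centered, and of variance at most $C/N$. By the inequalities of Kolmogorov and Markov, with probability at least $\frac34$ we have $\|B\|\le C\sqrt N$ and $c\le|w_i|\le C$ for all $i\le\ell$.

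Let $\phi$ vanish outside $\{2,\dots,\ell\}$, and let $v_i=w_i\phi_i$. Then $(Bv)_1=0$ and $(Bv)_{i+1}=B_{i+1,i}w_i(\phi_i-\phi_{i+1})$. The first $k$ discrete sine functions span a $k$-dimensional space of such $\phi$, on which $\sum_i(\phi_i-\phi_{i+1})^2\le(\pi k/\ell)^2|\phi|^2$. The min-max principle gives $g_k\le Ck/\sqrt N$ on the above event, and \eqref{eq:borell} concludes.
\end{proof}

\subsection{A Poincar\'e inequality for the whole spectrum}

For $d\ge1$, let $P_d=P_d(g)$ be the orthogonal projection of $\R^n$ onto the span of the vectors $(g_i^{2k-1})_{i\le n}$, $1\le k\le d$. Almost surely its rank is $\min(d,n)$. Set
\begin{equation}\label{eq:M}
M=\sum_{d\ge1}\frac{P_d}{2d(d+1)},\qquad\text{so that}\qquad0\le M\le\tfrac12I,\qquad\Tr M=\tfrac12H_n .
\end{equation}
A function on $\R^n$ will be called regular if it is locally Lipschitz with a polynomially bounded gradient.

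\begin{prop}\label{prop:poincare}
For every regular $f$, $\ \Var f(g)\le\E\langle M\nabla f(g),\nabla f(g)\rangle$.
\end{prop}

\begin{proof}
Regard $f(g)$ as a function of $G$. At almost every $G=O\diag(g)O'$, its gradient is $O\diag(\nabla f(g))O'$. Scalar products of gradients may therefore be computed in $\R^n$.

Expand this function in Wiener chaos. The projections onto the chaoses commute with linear isometries, so all components are invariant under $G\mapsto OGO'$. In particular the odd ones vanish. Let $f_d$ be the component of order $2d$. Gaussian integration by parts gives, for regular $\phi$,
\begin{equation}\label{eq:ibp}
\E\langle\nabla f_d,\nabla\phi\rangle=2d\,\E[f_d\,\phi].
\end{equation}
Put $u=f_1+\dots+f_d$ and $a_d=\E|\nabla u|^2$. By \eqref{eq:ibp},
\[
a_d=\sum_{k\le d}2k\,\E f_k^2=\E\langle\nabla u,\nabla f\rangle .
\]
On real diagonal matrices, $u$ is a polynomial of degree at most $2d$ which is invariant under permutations and changes of sign. It is thus a polynomial in the power sums $\sum_ig_i^{2k}$, $k\le d$. By the chain rule, $\nabla u=P_d\nabla u$ at every point. Hence $a_d=\E\langle\nabla u,P_d\nabla f\rangle$, and the Cauchy--Schwarz inequality yields
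\begin{equation}\label{eq:rank}
a_d\le\E|P_d\nabla f|^2.
\end{equation}
Finally, with $a_0=0$,
\[
\Var f(g)=\sum_{d\ge1}\frac{a_d-a_{d-1}}{2d}=\sum_{d\ge1}\frac{a_d}{2d(d+1)}\le\E\langle M\nabla f,\nabla f\rangle.\qedhere
\]
\end{proof}

\section{Variance bounds for log-concave families}\label{sec:lc}

\subsection{The contraction theorem and the Brascamp--Lieb inequality}

Three known results are needed. In all of them, convex functions may take the value $+\infty$. The first is that a convex permutation-invariant function of the eigenvalues is a convex function of a Hermitian matrix. Likewise, a convex function of the singular values which is invariant under permutations and changes of sign is a convex function of the matrix \cite{Dav,Le}. The same follows for $\kappa$-convexity.

\begin{thm}[Caffarelli \cite{Ca}]\label{thm:caf}
Let $\nu$ be a probability measure with density $e^{-V}$ on a Euclidean space, where $V$ is $\kappa$-convex. The unique gradient of a convex function which pushes the standard Gaussian measure to $\nu$ is $\kappa^{-1/2}$-Lipschitz.
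\end{thm}

We call this map $T$ the Brenier map of $\nu$. By uniqueness and continuity, it commutes with every linear isometry that preserves $\nu$.

\begin{thm}[Brascamp--Lieb \cite{BL}]\label{thm:bl}
Let $y$ have a density proportional to $e^{-V_0-V_1}$ on an open convex subset of $\R^n$, where $V_1$ is convex and $V_0$ is smooth and $\kappa$-convex for some $\kappa>0$. Then
\[
\Var(y_j)\le\E\Big[\sup_{v\ne0}\frac{v_j^2}{\langle\nabla^2V_0(y)v,v\rangle}\Big].
\]
\end{thm}

The case of a non-smooth $V_1$ follows from the smooth one by infimal convolution, smoothing and dominated convergence.

\subsection{Comparison with Gaussian matrices}

We write $y\in\Cc_n(\kappa)$ if $y$ has a density on $\{y_1<\dots<y_n\}$ proportional to $\Delta(y)^\beta e^{-W(y)}$, where $W:\R^n\to(-\infty,+\infty]$ is permutation-invariant and $\kappa$-convex. Such a vector is log-concave. The class is preserved by the reflection $y\mapsto(-y_n,\dots,-y_1)$.

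It is also stable under conditioning. Let $I$ be a block of consecutive indices, and fix the $y_l$, $l\notin I$. The points $y_i$, $i\in I$, are confined to the interval between the neighbours of the block. On the corresponding cube their potential is
\begin{equation}\label{eq:cond}
W(y)-\beta\sum_{i\in I,\ l\notin I}\log|y_i-y_l|.
\end{equation}
Each added term is convex there, so the block belongs conditionally to $\Cc_{|I|}(\kappa)$.

\begin{lem}\label{lem:gaps}
Any $y\in\Cc_n(\kappa)$ can be coupled with $x=x^{(n)}$ so that $y_{j+1}-y_j\le\kappa^{-1/2}(x_{j+1}-x_j)$ for all $j<n$.
\end{lem}

\begin{proof}
The vector $y$ is the spectrum of a real symmetric (respectively Hermitian) matrix whose potential is $W$ evaluated at the eigenvalues. This potential is $\kappa$-convex, and the Brenier map $T$ commutes with conjugations. The diagonal matrices are exactly those fixed by conjugation by all diagonal sign matrices. Hence $T(\diag x)=\diag\tau(x)$ for a map $\tau:\R^n\to\R^n$, which commutes with permutations.

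Let $x_1<\dots<x_n$, and let $x'$ be obtained by exchanging $x_j$ and $x_{j+1}$. Then
\[
x-x'=(x_{j+1}-x_j)(e_{j+1}-e_j),\qquad\tau(x)-\tau(x')=(\tau_{j+1}(x)-\tau_j(x))(e_{j+1}-e_j).
\]
As $T$ is monotone and $\kappa^{-1/2}$-Lipschitz,
\[
0\le\tau_{j+1}(x)-\tau_j(x)\le\kappa^{-1/2}(x_{j+1}-x_j).
\]
In particular $\tau(x)$ is the ordered spectrum of $T(O\diag(x)O^*)$, and we may take $y=\tau(x^{(n)})$.
\end{proof}

\begin{prop}\label{prop:gaps}
For $y\in\Cc_n(\kappa)$ and $1\le j<n$,
\[
\E[y_{j+1}-y_j]\le C\kappa^{-1/2}n^{-1/6}\min(j,n-j)^{-1/3}.
\]
\end{prop}

\begin{proof}
By reflection, assume $j\le n/2$, and let $N=n-j+1>j$. For each $h\in\{1,\dots,j\}$, the gap $y_{j+1}-y_j$ is the $h$-th gap of the block $\{j-h+1,\dots,j-h+N\}$. Conditioning on the points outside this block and applying Lemma \ref{lem:gaps},
\[
\E[y_{j+1}-y_j]\le\kappa^{-1/2}\,\E\big[x^{(N)}_{h+1}-x^{(N)}_h\big].
\]
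Average over $h$. The right-hand side telescopes, and Lemma \ref{lem:soft} bounds its average by $C\kappa^{-1/2}j^{-1/3}N^{-1/6}$. It remains to note that $N\ge n/2$.
\end{proof}

Theorems \ref{thm:soft} and \ref{thm:hard} do not assume that $V$ is uniformly convex. The missing convexity is supplied by the last two products in \eqref{eq:density}. Set $R=20\sqrt m$ and $\Ac=\{s_n<R\}$.

\begin{lem}\label{lem:trunc}
Let $X$ be normalized and invariant log-concave. Then, for all $j$,
\begin{equation}\label{eq:trunc}
\Var(\lambda_j)\le\Var(\lambda_j\mid\Ac)+Ce^{-m}.
\end{equation}
If $m\ge3$, then conditionally on $\Ac$, $s\in\Cc_n(\kappa_0)$ with $\kappa_0=1/4800$.
\end{lem}

\begin{proof}
Let $v$ be a unit vector and $d=\beta m$. The vector $Xv$ is log-concave and rotation invariant in $\R^d$. So $r=|Xv|$ has a density $r^{d-1}h(r)$ with $h$ log-concave, and $\E r\le\sqrt m$. For log-concave $h$, the function $p\mapsto\Gamma(p)^{-1}\int_0^\infty r^{p-1}h(r)\,dr$ is log-concave \cite{Bor}. Consequently
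\[
\E r^q\le d(d+1)\cdots(d+q-1)\,(\sqrt m/d)^q,\qquad q=1,2,\dots,
\]
and $\E\exp(dr/(2\sqrt m))\le2^d$. The unit sphere has a $\frac12$-net with at most $5^d$ points. Therefore, for $u\ge20$,
\[
\P(s_n\ge u\sqrt m)\le10^de^{-du/4}\le e^{-mu/8}.
\]
Outside $\Ac$, $|\lambda_j-\E[\lambda_j\mid\Ac]|\le\lambda_n$. Since $\E[\lambda_n^2\mathbf{1}_{\Ac^c}]\le Ce^{-m}$, this proves \eqref{eq:trunc}.

Conditionally on $\Ac$, the density of $s$ is proportional to $\Delta(s)^\beta e^{-W(s)}$, where
\[
W(s)=V(s)-\theta\sum_i\log s_i-\beta\sum_{i<l}\log(s_i+s_l)
\]
on $(0,R)^n$, and $W=+\infty$ elsewhere. We have the identity
\begin{equation}\label{eq:plus}
\sum_{i<l}(v_i+v_l)^2=(n-2)|v|^2+\Big(\sum_iv_i\Big)^2,\qquad v\in\R^n.
\end{equation}
The Hessian of $W-V$ is thus at least $R^{-2}\big(m-n+\frac{n-2}4\big)\ge\frac{m}{12R^2}=\kappa_0$.
\end{proof}

\subsection{Variance bounds}

Gaps are turned into variances by a deterministic inequality. Fix $y_1<\dots<y_n$ and integers $j\ge1$, $K\ge0$ with $j+2^K-1\le n$. For $k\le K$ and $v\in\R^n$, let
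\[
I_k=\{j,\dots,j+2^k-1\},\qquad D_k=y_{j+2^k-1}-y_j,\qquad\bar v_k=2^{-k}\sum_{i\in I_k}v_i.
\]
The difference $\bar v_{k-1}-\bar v_k$ is half the average of $v_i-v_l$ over the $4^{k-1}$ pairs $i\in I_{k-1}$, $l\in I_k\setminus I_{k-1}$. Its square is therefore at most $4^{-k}D_k^2$ times the sum of $(v_i-v_l)^2/(y_i-y_l)^2$ over these pairs. Different values of $k$ use disjoint sets of pairs. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chain}
(v_j-\bar v_K)^2\le\Big(\sum_{k=1}^K4^{-k}D_k^2\Big)\sum_{i<l}\frac{(v_i-v_l)^2}{(y_i-y_l)^2}.
\end{equation}

\subsubsection{In the bulk and at the soft edges}

\begin{prop}\label{prop:var}
For $y\in\Cc_n(\kappa)$ and all $j$, $\ \Var(y_j)\le C\kappa^{-1}n^{-1/3}\,\jh^{\,-2/3}\log(1+\jh)$.
\end{prop}

\begin{proof}
By scaling and reflection, assume $\kappa=1$ and $j\le(n+1)/2$. Take the largest admissible $K$, so that $2^K\ge n/4$ and $\bar v_K^2\le4|v|^2/n$. The Hessian form of $V_0=\frac12|y|^2-\beta\log\Delta(y)$ is
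\[
|v|^2+\beta\sum_{i<l}\frac{(v_i-v_l)^2}{(y_i-y_l)^2}.
\]
Theorem \ref{thm:bl}, together with \eqref{eq:chain} and \eqref{eq:borell}, gives
\[
\Var(y_j)\le\frac Cn+C\sum_{k=1}^K4^{-k}(\E D_k)^2.
\]
By Proposition \ref{prop:gaps}, $\E D_k\le Cn^{-1/6}\sum_i\min(i,n-i)^{-1/3}$, where $j\le i\le j+2^k-2$. This sum is always at most $C2^{2k/3}$. If $2^k\le j/2$, each of its terms is at most $(j/2)^{-1/3}$. In all cases,
\[
\E D_k\le Cn^{-1/6}\,2^k\max(j,2^k)^{-1/3}.
\]
The claim follows, because $\sum_{k\ge1}\max(j,2^k)^{-2/3}\le Cj^{-2/3}\log(1+j)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:soft}]
On $\Ac$, $\lambda_j$ is a function of $s_j$ with Lipschitz constant $40/\sqrt m$. By \eqref{eq:trunc},
\[
\Var(\lambda_j)\le\frac{1600}m\Var(s_j\mid\Ac)+Ce^{-m}.
\]
For $m\le2$ the right-hand side is bounded. For $m\ge3$, apply Lemma \ref{lem:trunc} and Proposition \ref{prop:var}, and use $e^{-m}\le Cm^{-2}$.
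\end{proof}

\subsubsection{At the hard edge}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
If $j>n/9$, Theorem \ref{thm:soft} suffices. Assume $j\le n/9$. By \eqref{eq:trunc}, we may work conditionally on $\Ac$ throughout. We first show that
\begin{equation}\label{eq:small}
\E s_k\le Ck/\sqrt n,\qquad1\le k\le n.
\end{equation}
Let $N=\lfloor n/2\rfloor$. For $k>N$, use $s_k<R$. Given $s_{N+1},\dots,s_n$, formula \eqref{eq:density} shows that $s_1,\dots,s_N$ are the singular values of an invariant $N\times N$ matrix. As a function of the singular values, its potential is
\[
V(t_1,\dots,t_N,s_{N+1},\dots,s_n)-\beta\sum_{i\le N<l}\log(s_l^2-t_i^2),\qquad\max_i|t_i|<s_{N+1}.
\]
This function is invariant under permutations and changes of sign of $t$. It is $\kappa$-convex with $\kappa=2(n-N)/R^2\ge1/400$. As in Lemma \ref{lem:gaps}, the Brenier map sends $\diag t$ to a diagonal matrix $\diag\tau(t)$. It commutes with the change of sign of the $i$-th row and is $20$-Lipschitz, so $|\tau_i(t)|\le20|t_i|$. The same inequality then holds for the ordered singular values, and \eqref{eq:small} follows from Lemma \ref{lem:hard}.

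Next let $i\le n/3$, and condition on $s_{2i+1},\dots,s_n$. In \eqref{eq:cond}, each term with $2i<l\le3i$ has second derivative at least $s_{3i}^{-2}$. The first $2i$ points thus belong conditionally to $\Cc_{2i}(i/s_{3i}^2)$. By Proposition \ref{prop:gaps} and \eqref{eq:small},
\begin{equation}\label{eq:hardgap}
\E[s_{i+1}-s_i]\le C\,\E[s_{3i}]/i\le C/\sqrt n.
\end{equation}

Now use Theorem \ref{thm:bl} with $V_0=-\beta\sum_{i<l}\log(s_l^2-s_i^2)$, which is uniformly convex on $\{0<s_1<\dots<s_n<R\}$ by \eqref{eq:plus}. Choose $K$ with $j<2^K\le2j$, so that $I_K\subset[j,3j]$. Identity \eqref{eq:plus}, written for the block $I_K$, gives
\[
\bar v_K^2\le4^{1-K}s_{3j}^2\sum_{i<l}\frac{(v_i+v_l)^2}{(s_i+s_l)^2}.
\]
Combining this with \eqref{eq:chain}, and then with \eqref{eq:borell}, \eqref{eq:small} and \eqref{eq:hardgap},
\[
\Var(s_j)\le4^{1-K}\E s_{3j}^2+\sum_{k=1}^K4^{-k}\E D_k^2\le C\,\frac{\log(1+j)}n.
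\]
Finally, let $a=\E s_j$. By \eqref{eq:borell},
\[
\Var(s_j^2)\le\E[(s_j-a)^2(s_j+a)^2]\le Ca^2\Var(s_j).
\]
Since $a\le Cj/\sqrt n$ and $\lambda_j=s_j^2/n$, the theorem follows.
\end{proof}

\subsubsection{Over the whole spectrum}\label{sec:total}

\begin{proof}[Proof of Theorem \ref{thm:total}]
Realize $X$ as $T(G)$, where $T$ is the Brenier map. It commutes with left and right rotations. Hence $s=\Phi(g)$, where $\Phi(t)$ is the vector of ordered singular values of $T(\diag t)$. The singular values form a $1$-Lipschitz function of the matrix (Mirsky's inequality), so $\Phi$ is $\kappa^{-1/2}$-Lipschitz. Apply Proposition \ref{prop:poincare} to each coordinate of $\Phi$. With $\Phi'$ the Jacobian matrix, \eqref{eq:M} gives
\[
\sum_j\Var(s_j)\le\E\Tr\big(\Phi'M\Phi'^{\mathsf T}\big)\le\frac1\kappa\,\E\Tr M=\frac{H_n}{2\kappa}.\qedhere
\]
\end{proof}

To check optimality, let $X$ be normalized complex Gaussian, so that $\kappa=2$, and let $m/n\to\rho\in(1,\infty)$. The limiting density of the $s_j/\sqrt n$ is
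\[
\varrho(t)=\frac1{\pi t}\sqrt{(t_+^2-t^2)(t^2-t_-^2)},\qquad t_\pm=\sqrt\rho\pm1.
\]
Suppose that $j/n\to\int_{t_-}^t\varrho$, with $t_-<t<t_+$. By Su's central limit theorem \cite{Su}, $s_j\sqrt{n/\log n}$ is, after centering, asymptotically normal with variance $1/(2\pi^2\varrho(t)^2)$. Fatou's lemma then yields
\[
\liminf_{n\to\infty}\frac1{\log n}\sum_j\Var(s_j)\ge\frac1{2\pi^2}\int_{t_-}^{t_+}\frac{dt}{\varrho(t)}=\frac14=\frac1{2\kappa}.
\]

\section{Fluctuations of the sum of squares}\label{sec:limit}

In this section $X$ is Gaussian, so that $g=\sqrt\beta\,s$. All estimates are uniform in $m\ge n$. We show that the first $K=\lceil\log^2n\rceil$ projections $P_d$ are nearly deterministic. Proposition \ref{prop:poincare} will then imply that the other directions contribute to the mean of $\Sigma_n$ but not to its fluctuations.

Let $U_k$ be the Chebyshev polynomials of the second kind. For $t\in\R^n$, set
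\[
q_k(t)=\big(\psi_k(t_i)\big)_{i\le n},\qquad\psi_k(u)=\frac{u\,U_{k-1}(\xi(u))}{\sqrt{mn}},\qquad\xi(u)=\frac{u^2-m-n}{2\sqrt{mn}}.
\]
The range of $P_d$ is spanned by $q_1(s),\dots,q_d(s)$.

\begin{lem}\label{lem:basis}
For $n$ large, there are deterministic orthonormal vectors $p_1,\dots,p_K$ and an event $\Omega$ with $\P(\Omega^c)\le1/n$, on which $|q_k(s)-p_k|\le n^{-1/3}$ for all $k\le K$. Moreover $\E|q_k(s)-p_k|^2\to0$ for each fixed $k$.
\end{lem}

\begin{proof}
As in \cite{DI}, we compare $B/\sqrt\beta$ with the bidiagonal matrix $\bar B$ given by $\bar B_{ii}=\sqrt{m-i+1}$ and $\bar B_{i+1,i}=\sqrt{n-i}$. Let $z$ be the ordered singular values of $\bar B$, and let $D=\|B/\sqrt\beta-\bar B\|$. Then $\max_i|s_i-z_i|\le D$ and $\P(D>u)\le Cne^{-cu^2}$. We take $\Omega=\{D\le\log n\}$.

The matrix $J=\bar B^{\mathsf T}\bar B$ has entries $J_{ii}=m+n+1-2i$ and $J_{i,i+1}=\sqrt{(m-i)(n-i)}$. The characteristic polynomial $\pi_r$ of its lower $r\times r$ corner is the monic Laguerre polynomial of parameter $m-n$. These polynomials satisfy $t\pi_n'=n\pi_n+mn\,\pi_{n-1}$. So the residue of $[(t-J)^{-1}]_{11}=\pi_{n-1}(t)/\pi_n(t)$ at $z_i^2$ is $z_i^2/(mn)$. Hence there is an orthogonal matrix $O$ with $OJO^{\mathsf T}=\diag(z_i^2)$ and $Oe_1=z/\sqrt{mn}$. It follows that
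\[
q_k(z)=O\,U_{k-1}(\tilde J)\,e_1,\qquad\tilde J=\frac{J-(m+n)I}{2\sqrt{mn}}.
\]
Since $J_{i,i+1}\le\sqrt{mn}-i$, the absolute row sums of $\tilde J$ are at most $1$, and $\|\tilde J\|\le1$. For $k\le K$ we have $2\tilde Je_k=e_{k-1}+e_{k+1}+r_k$, with $e_0=0$ and $|r_k|\le Ck/n$. The Chebyshev recurrence gives
\[
U_{k-1}(\tilde J)e_1-e_k=\sum_{l=1}^{k-1}U_{k-1-l}(\tilde J)\,r_l.
\]
With $p_k=Oe_k$, we obtain $|q_k(z)-p_k|\le Ck^3/n$.

It remains to replace $z$ by $s$. If $|u-z_i|\le D$, then $|u|\le2\sqrt m+D$ and $|\xi(u)|\le1+C(D+D^2)/\sqrt n$. Also
\[
\psi_k'(u)=\frac{U_{k-1}(\xi(u))}{\sqrt{mn}}+\frac{u^2\,U_{k-1}'(\xi(u))}{mn}.
\]
On $\Omega$ we have $|\xi(u)|\le1+K^{-2}$. In this range, $|U_{k-1}|\le Ck$ and $|U'_{k-1}|\le Ck^3$ for $k\le K$. Thus $|\psi_k'(u)|\le CK^3/n$ and $|q_k(s)-q_k(z)|\le CK^3\log n/\sqrt n$, which proves the first claim. For fixed $k$, the same formulas give $|q_k(s)-q_k(z)|\le C_k(1+D)^{2k}/\sqrt n$ everywhere, with $C_k$ depending only on $k$. This proves the second claim.
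\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Let $Y=g-\E g$ and $Y_k=\langle Y,p_k\rangle$, so that $\Sigma_n=|Y|^2$. On $\Omega$, for $d\le K$, the matrices with columns $q_1(s),\dots,q_d(s)$ and $p_1,\dots,p_d$ differ by at most $\sqrt K\,n^{-1/3}$ in norm. Therefore, on $\Omega$ and for $n$ large,
\begin{equation}\label{eq:Mdet}
\Big\|P_d-\sum_{k\le d}p_kp_k^{\mathsf T}\Big\|\le C\sqrt K\,n^{-1/3}\quad(d\le K),\qquad M\le\sum_{k\le K}\frac{p_kp_k^{\mathsf T}}{2k}+\frac IK.
\end{equation}
Proposition \ref{prop:poincare} gives $\E Y_k^2\le2/k$ for $k\le K$. It also gives $\Var(\Sigma_n)\le2\E\Sigma_n\le H_n$, whence $\E[\Sigma_n\mathbf{1}_{\Omega^c}]\to0$.

Fix $r$ and let $\Theta_r=\Sigma_n-\sum_{k\le r}Y_k^2$. Its gradient in $g$ is $2(Y-\sum_{k\le r}Y_kp_k)$. By Proposition \ref{prop:poincare} and \eqref{eq:Mdet},
\begin{equation}\label{eq:tail}
\Var(\Theta_r)\le\sum_{r<k\le K}\frac{2\,\E Y_k^2}{k}+\frac{4\,\E\Sigma_n}K+2\,\E[\Sigma_n\mathbf{1}_{\Omega^c}]\le\frac4r+o(1).
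\end{equation}

For $Y_1,\dots,Y_r$ we use Stein's method with approximate eigenfunctions, in the spirit of \cite{LLW}. Fix $k\le r$. As $\psi_k$ is an odd polynomial of degree $2k-1$, the vector $q_k(s)$ is the gradient in $g$ of a linear combination $f$ of the traces $\Tr(G^*G)^l$, $l\le k$. Its chaos expansion stops at $f_k$. By \eqref{eq:rank} (with $P_0=0$), Lemma \ref{lem:basis} and \eqref{eq:Mdet},
\[
\E|\nabla f-\nabla f_k|^2\le\E|P_{k-1}q_k(s)|^2\longrightarrow0.
\]
So $\nabla f_k-p_k\to0$ in $L^2$. Since $p_k=\nabla Y_k$, Proposition \ref{prop:poincare} shows that $f_k-Y_k\to0$ in $L^2$. Now apply \eqref{eq:ibp} to $\phi=\exp(\mathrm i\sum_{l\le r}t_lY_l)$. Uniformly for bounded $t$,
\[
\frac{\partial}{\partial t_k}\E\phi=\mathrm i\,\E[Y_k\phi]=-\frac{t_k}{2k}\,\E\phi+o(1).
\]
Integrating, $\E\phi\to\exp(-\sum_{k\le r}t_k^2/(4k))$. Thus $(Y_k)_{k\le r}$ converges in law to $(Z_k/\sqrt{2k})_{k\le r}$. All moments converge too, because the $Y_k$ are centered $1$-Lipschitz functions of $G$. Letting $n\to\infty$ and then $r\to\infty$, \eqref{eq:tail} gives the limit law, and $\Var(\Sigma_n)\to\sum_{k\ge1}1/(2k^2)=\pi^2/12$.
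\end{proof}

\section{Rate of concentration of the empirical spectral measure}\label{sec:w2}

The mean measure $\E L_{m,n}$ plays here the role of the Marchenko--Pastur law, since the shape of the spectrum depends on $V$.

\begin{proof}[Proof of Corollary \ref{cor:w2}]
Let $L'_{m,n}$ be an independent copy of $L_{m,n}$. The function $W_2^2$ is convex in each argument, and on the line the monotone coupling is optimal. Hence
\[
\E\big[W_2^2(L_{m,n},\E L_{m,n})\big]\le\E\big[W_2^2(L_{m,n},L'_{m,n})\big]=\frac2n\sum_{j=1}^n\Var(\lambda_j).
\]
The result follows from Theorem \ref{thm:soft} and the bound $\sum_j\jh^{\,-2/3}\le Cn^{1/3}$.
\end{proof}

Under the hypotheses of Theorem \ref{thm:total}, the same argument gives an explicit constant. The empirical measure $\nu_{m,n}$ of the $\sqrt{\lambda_j}$ satisfies $\E[W_2^2(\nu_{m,n},\E\nu_{m,n})]\le H_n/(\kappa mn)$.

\end{document}
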